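# Complete causal discovery is impossible for stationary time series with latent confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods such as LPCMCI orient links by using conditional independences, time order and stationarity. The observed distribution can force further orientations, and one would like a method that finds all of them. We prove that no such method exists. Given the exact joint distribution of eight discrete time series at three consecutive time steps, it is $\Pi^1_1$-complete to decide whether one variable causes another in every faithful stationary structural causal model with this distribution. The problem is therefore harder than every finite iterate of the halting problem. The distributions with a positive answer form a non-Borel subset of a finite-dimensional simplex, and no estimator of the answer, computable or not, is pointwise consistent. For i.i.d. data the same problem is decidable and has a consistent estimator. All our hard instances come from a single graph of order one and have the same conditional independences.

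## 1 Introduction

Causal discovery asks which causal relations follow from observational data and a few general assumptions. For stationary time series with latent confounders and unrestricted mechanisms, Gerhardus and Runge (2020) introduced the LPCMCI algorithm. Its output is a partial ancestral graph (PAG), in which a circle marks a relation that remains open. They count it as a weakness that Markov equivalent graphs cannot be told apart, and suggest drawing on the structural causal model (SCM) framework. This raises a basic question. Without adding assumptions, can any method resolve all the circles that the distribution determines?

Our **main contributions** answer this question negatively in two senses. We determine the exact computational complexity of the problem, which lies beyond the arithmetical hierarchy. We also show that unlimited data and unlimited computation do not help, because no consistent estimator exists. Our **technical contribution** is a construction by which a finite probability table forces the latent part of every faithful model to solve infinitely many constraints, without revealing the solution. **Outline:** Sec. 2 states the problem and reviews earlier work, Sec. 3 presents the results and the construction, and Sec. 4 discusses their scope. All proofs are in the Supplementary Material (SM).

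## 2 Identifiable causes in the presence of latent confounders

### 2.1 Preliminaries

A *model* consists of finitely many time series $V^1,\dots,V^{\tilde N}$ with values in standard Borel spaces such that

$$V^j_t=f_j\big(pa(V^j_t),\eta^j_t\big),\qquad t\in\mathbb Z. \tag{1}$$

The $f_j$ are measurable. The noises are jointly independent, with distributions that do not depend on $t$. The parent sets are finite, repeat in time, contain no later variable, and define an acyclic graph $\mathcal G$. We write $an(\cdot)$ for ancestors and count each node among its own.

We require that the noise *generates* the process: $V^j_t$ is a measurable function, the same for all $t$, of the noises of $an(V^j_t)$. Stable linear autoregressions are the familiar example. Some series are observed, and these take finitely many values. Nothing is assumed about the number or nature of the others.

In every model, d-separation implies conditional independence (Lemma S1). A model is *faithful* if the converse holds for finite sets of observed variables. It is *fully faithful* if the converse holds for finite sets of arbitrary variables. The models we construct are fully faithful, while the models we exclude need only be faithful. Our hardness results thus hold under either convention.

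### 2.2 Existing results

**Constraint-based methods.** FCI finds all edge marks implied by the conditional independences of i.i.d. data (Spirtes et al., 2000; Zhang, 2008). It was adapted to time series by Entner and Hoyer (2010), Malinsky and Spirtes (2018), and Gerhardus and Runge (2020). Gerhardus (2024) showed how to compute all marks implied by the independences in a finite window together with stationarity. With general background knowledge, complete orientation is NP-hard (arXiv:2612.24476). Identifiability of an effect from a *given* periodic graph is decidable (Jahn et al., 2025).

**Beyond independences.** Inequality constraints distinguish many Markov equivalent latent structures, see Ansanelli et al. (2025). For finitely many discrete variables these constraints are polynomial (Rosset et al., 2018).

**Impossibility results.** Robins et al. (2003) ruled out *uniformly* consistent causal discovery in settings where pointwise consistency is attainable. Undecidability is known for the synthesis of agents with separate inputs (Pnueli and Rosner, 1990), for quantum correlations (Fu et al., 2021), and for asymptotic values of sequential protocols (Weilenmann et al., 2023). Undecidability alone does not exclude a procedure that converges to the right answer.

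**Ideas used here.** We adapt two-prover zero-knowledge proofs (Ben-Or et al., 1988; Dwork et al., 1992), the treatment of questions as ordinary observed variables (Fritz, 2012), and the history tape of Bennett (1973). Encoding trees is a standard route to high undecidability (Harel, 1986).

### 2.3 On identifiability and completeness

The *table* of a model is the joint distribution of its observed variables in the window $[t-\tau_{\max},t]$. It contains everything that a method with maximum lag $\tau_{\max}$ could learn from infinitely many samples.

**Definition 1 (Identifiable cause).** An observed variable is an *identifiable cause* of another for the table $P$ if it is an ancestor of the other in every faithful model with table $P$.

We call a method *complete* if it finds exactly the identifiable causes. This is stronger than the completeness proved for LPCMCI, which refers to a specific PAG. Without time structure the goal is attainable.

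**Proposition 1 (The i.i.d. case).** For i.i.d. data with given finite alphabets, the distributions for which one given variable is an identifiable cause of another form a semialgebraic set. Membership is decidable for rational distributions and has a pointwise consistent estimator.

### 2.4 Motivational example

We use two graphs $\mathcal G^{\to}$ and $\mathcal G^{\leftrightarrow}$ throughout. Both have observed series $X,Y,R,E,F,A,B,C$ and latent series $L,L',H,U,U'$. The nodes $U_t,U'_t$ have no parents.

| Node | Parents in $\mathcal G^{\to}$ | Parents in $\mathcal G^{\leftrightarrow}$ |
|---|---|---|
| $X_t$ | $X_{t-1}$ | same |
| $Y_t$ | $Y_{t-1}$ | same |
| $R_t$ | $R_{t-1},X_t,Y_t$ | same |
| $L_t$ | $L_{t-1},X_t$ | same |
| $L'_t$ | $L'_{t-1},Y_t$ | same |
| $H_t$ | $H_{t-1},U_t,U'_t$ | same |
| $E_t$ | $L_t,H_t$ | same |
| $F_t$ | $L'_t,H_t$ | same |
| $C_{t+1}$ | $Y_t,A_t,U_t$ | same |
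| $A_t$ | $Y_t,U_t$ | $Y_t,U'_t$ |
| $B_{t+1}$ | $Y_t,A_t,U'_t$ | $Y_t,U'_t$ |

In $\mathcal G^{\to}$ the variable $A_0$ causes $B_1$. In $\mathcal G^{\leftrightarrow}$ the two are only confounded. Both graphs have the following properties, each a statement about d-separation within three time steps.

- **(G1)** $X_{-2}$ and $X_0$ are d-separated by $X_{-1}$ but not by $\emptyset$. The same holds for $Y$.
- **(G2)** $X_0$ has no common ancestor with $Y_0$ or $F_0$, and $Y_0$ has none with $E_{-1}$ or $E_0$.
- **(G3)** $A_0$ and $E_0$ have a common ancestor.
- **(G4)** $A_0$ and $B_1$ are d-connected given $Y_0$, while $B_1$ and $C_1$ are d-separated given $\{A_0,Y_0\}$.

The graphs are Markov equivalent on the observed variables (Sec. 3.5), so a sound constraint-based method leaves a circle at $A_0$ on its link with $B_1$.

Now suppose that $U_0$ contains a fair coin. Let $E_0$ always show the coin, and let $Y_0$ choose which one of $A_0$ and $C_1$ also shows it. This cannot happen under $\mathcal G^{\leftrightarrow}$. There $A_0$ would have to get the coin from $U'_0$, which $C_1$ sees only through $A_0$. The next lemma extends this reasoning to arbitrary graphs.

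**Lemma 1 (Shared coin rule).** Consider a model whose graph satisfies (G2)–(G4), and let $\omega_A$ be the noises of $an(A_0)\setminus an(Y_0)$. If $C_1$ and $\omega_A$ are dependent given $(A_0,Y_0)$, then $A_0\in an(B_1)$ and $\{Y_0\}$ satisfies the back-door criterion for $(A_0,B_1)$.

The circle is thus resolved once we know that $A$ and $C$ show the *same* coin. Below we make this as hard to know as possible.

## 3 Encoding trees in a probability table

### 3.1 Main results

A set of integers is $\Pi^1_1$ if it is defined by an arithmetical condition preceded by one universal quantifier over infinite sequences. A $\Pi^1_1$-complete set stays undecidable given any finite iterate of the halting oracle.

**Theorem 1 (Complexity of complete causal discovery).** Given a rational table and two observed variables, deciding whether the first is an identifiable cause of the second is $\Pi^1_1$-complete. Hardness holds for eight series with fixed alphabets and $\tau_{\max}=2$, even if the table is promised to come from a fully faithful model with graph $\mathcal G^{\to}$.

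**Theorem 2 (No consistent estimator).** For these alphabets and $\tau_{\max}=2$, the tables for which $A_0$ is an identifiable cause of $B_1$ form a non-Borel set. Moreover, no estimator based on $n$ consecutive observations decides this property correctly with probability tending to one in every fully faithful model with graph $\mathcal G^{\to}$. The estimator may be randomized and need not be computable.

Both theorems come from one construction. A *tree* is a nonempty set of finite sequences of natural numbers that is closed under prefixes. It is *well-founded* if it has no infinite path. Let $\mathcal T_1,\mathcal T_2,\dots$ be the standard uniformly computable list of primitive recursive trees. We use two classical facts:

- The set $\{i:\mathcal T_i\text{ is well-founded}\}$ is $\Pi^1_1$-complete (Rogers, 1967, Ch. 16).
- The well-founded trees form a non-Borel subset of the space of all trees (Kechris, 1995, Thm. 27.1).

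For $O\subseteq\{1,2,\dots\}$ put $\mathcal T_O=\bigcap_{i\in O}\mathcal T_i$, where $\mathcal T_\emptyset$ is the full tree. Sets $O$ and trees carry the product topology.

**Theorem 3 (Encoding).** There are fixed finite alphabets and, for each $O$, a law $\mathbf P_O$ of the eight observed series whose three-step table $P_O$ has the following properties.

1. The probability of each event involving finitely many time steps is continuous in $O$. For finite $O$, the table $P_O$ is rational and computable from $O$.
2. A fully faithful model with graph $\mathcal G^{\to}$ has observed law $\mathbf P_O$.
3. If $\mathcal T_O$ is not well-founded, a fully faithful model with graph $\mathcal G^{\leftrightarrow}$ also has observed law $\mathbf P_O$.
4. If $\mathcal T_O$ is well-founded, then in every faithful model with table $P_O$ we have $A_0\in an(B_1)$, and $\{Y_0\}$ satisfies the back-door criterion for $(A_0,B_1)$.

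Part 3 matches the whole law, whereas part 4 uses only three time steps. The hard instances therefore keep their answers for every larger window, and also if Definition 1 is based on the whole law.

### 3.2 Hidden constraints

A *system* has countably many unknowns $x_n$, each standing for a sequence of bits $(x_{n,t})_{t\in\mathbb Z}$. Each of its *constraints* is a Boolean condition on finitely many bits $x_{n,t-\tau}$ with $\tau\ge0$, imposed for all $t$. A *solution* is a family of random bits that satisfies all constraints almost surely and in which $x_{n,t}$ is a time-invariant measurable function of $(\zeta_t,\zeta_{t-1},\dots)$, for one i.i.d. sequence $\zeta$.

By Kolmogorov's zero–one law, a bit that is determined arbitrarily far in the past is not random. This lets finite constraints express that something must *eventually* happen.

**Lemma 2 (A system for trees).** There is a computably enumerable system whose unknowns include $a,c,o_1,o_2,\dots$ such that in every solution each $o_{i,t}$ is a deterministic constant $o_i$. Call $O=\{i:o_i=1\}$ the *parameter* of the solution. For every $O$:

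1. Some solution with parameter $O$ has $a_t=c_t$, and these bits are i.i.d. and fair.
2. If $\mathcal T_O$ is not well-founded, some solution with parameter $O$ has all $a_t,c_t$ independent and fair.
3. If $\mathcal T_O$ is well-founded, every solution with parameter $O$ has $a_t=c_t$ almost surely.

In parts 1 and 2, the bits $a_t,c_t$ are coordinates of $\zeta_t$.

Call a system *regular* if it has the following form. Its unknowns are indexed by the nonempty words over a finite alphabet $\Sigma$. Each constraint reads

$$\varphi(x_{w_1,t-\tau_1},x_{w_2,t-\tau_2},x_{w_3,t-\tau_3})=0,\qquad \tau_j\in\{0,1\}. \tag{2}$$

For each of the finitely many *types* $(\varphi,\tau_1,\tau_2,\tau_3)$, a finite automaton reading $w_1,w_2,w_3$ aligned at their right ends decides whether (2) belongs to the system.

**Lemma 3 (Regular form).** The system in Lemma 2 can be chosen regular, with $a,c,o_i$ indexed by the words $\mathtt a,\mathtt c,\mathtt o^i$.

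This regular system is fixed from now on.

### 3.3 Checking the constraints without revealing the solution

Each variable of our models is a pair of two *layers*, and the layers are independent processes. We now define the first layer from a solution as in part 1 or 2 of Lemma 2. Sums of bits are taken modulo 2.

**Cells.** Split each bit $x_{w,t}$ into 13 *shares*, chosen uniformly subject to having sum $x_{w,t}$. For a constraint at time $t$, write $\varphi$ as a polynomial of degree at most three and substitute the sums of shares. The constraint becomes

$$m_1+\dots+m_M=0,$$

where each $m_k$ is a constant or a product of at most three shares. We use the same $M$ for all types. Draw $p_1,\dots,p_M$ uniformly subject to having sum zero, and put $q_k=p_k+m_k$. All these draws use independent randomness. The shares of the bits $x_{w,t}$ and the bits $p_k,q_k$ of all constraints at time $t$ are the *cells of time $t$*.

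**Tests.** A *test of time $t$* is a list of cells together with a condition on them. There are three kinds.

- *Sum tests.* For each constraint at time $t$, the list $(p_k)_k$ must have sum zero, and so must the list $(q_k)_k$. These are two separate tests.
- *Local tests.* For each constraint at time $t$ and each $k$, the list consisting of $p_k$, $q_k$ and the shares in $m_k$ must satisfy $q_k=p_k+m_k$.
- *Openings.* For each of $a_t$, $c_t$ and $o_{i,t}$, the list consists of its 13 shares and there is no condition.

If any assignment of bits to cells passes all tests, then the sums of shares satisfy all constraints, because $\sum m_k=\sum p_k+\sum q_k=0$.

**Questions.** The first layers of $X$ and $Y$ are independent i.i.d. uniform sequences. Each value consists of three symbols from $\Sigma\cup\{\#\}$, forming three *tracks*, and a *selector* from a finite set. The *current word* of a track consists of its letters since the last $\#$.

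At time $t$, the three current words and the selector of $X$ *name* a cell of time $t$. The selector specifies either a share of the unknown indexed by the first word, or a type together with one of the $p_k,q_k$. In the same way $Y$ names a test of time $t$. Its selector specifies either a type together with a sum test or local test, or one of $\mathtt a,\mathtt c,\mathtt o$. The selectors $\mathtt a$ and $\mathtt c$ name the openings of $a_t$ and $c_t$ regardless of the words. The selector $\mathtt o$ names the opening of $o_{i,t}$ if the first word is $\mathtt o^i$. If the words do not fit the selector, nothing is named.

**Answers.** $E_t$ shows the value of the cell named by $X$. $F_t$ shows the values of the cells in the test named by $Y$. $A_t$ shows $a_t$ if the selector of $Y_t$ is $\mathtt a$, and $C_{t+1}$ shows $c_t$ if it is $\mathtt c$. In all other cases these variables show zero. The first layer of $B$ is constant.

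**Referee.** $R_t=\delta(R_{t-1},X_t,Y_t)$ is the state of a finite automaton. It reports whether $Y$ names a test at time $t$. For each cell in this test, it also reports whether $X$ named that cell at the cell's own time, which is $t$ or $t-1$. These are regular properties of the input since the last step at which all six tracks showed $\#$. We can therefore choose $\delta$ so that it ignores $R_{t-1}$ at such steps.

**Latent series.** $L_t$ and $L'_t$ store the current words and selectors of $X$ and $Y$. For a solution from part 1 of Lemma 2 we use $\mathcal G^{\to}$ and put the coin $a_t=c_t$ in $U_t$. For a solution from part 2 we use $\mathcal G^{\leftrightarrow}$ and put $a_t$ in $U'_t$ and $c_t$ in $U_t$. Finally, $H_t$ stores the history of the coins and of its own noise. This noise supplies all remaining randomness, so $H_t$ determines all cells up to time $t$.

**Lemma 4 (The solution stays hidden).** The law of the observed first layers depends only on the parameter $O$ of the solution. It has the properties in part 1 of Theorem 3.

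### 3.4 Faithfulness and recovery of the solution

The second layer makes the models faithful. It does not depend on $O$.

**Lemma 5 (Faithful layer).** There are fully faithful models with graphs $\mathcal G^{\to}$ and $\mathcal G^{\leftrightarrow}$ that have finitely many states, the same observed law, and a rational table.

We define $\mathbf P_O$ as the product of the observed laws in Lemmas 4 and 5. Its table forces every faithful model to contain a solution, whatever the model's graph and latent variables are.

**Lemma 6 (Recovery).** Consider any faithful model with table $P_O$. Its graph satisfies (G1)–(G4). There is a solution with parameter $O$ whose bits at time $t$ are functions of the noises of $an(E_t)$. Almost surely, $A_0$ shows $a_0$ when $Y_0$ selects $\mathtt a$, and $C_1$ shows $c_0$ when $Y_0$ selects $\mathtt c$.

### 3.5 Back to the motivational example

In Sec. 2.4 the variable $E$ made it evident that $A$ and $C$ show the same coin. Under $\mathbf P_O$ they show $a_0$ and $c_0$, which never appear together. If $\mathcal T_O$ is well-founded, the hidden constraints force $a_0=c_0$ and Lemma 1 turns the circle into a tail. Otherwise two independent coins explain the data equally well, and the circle cannot be resolved.

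For $O=\emptyset$, Theorem 3 gives faithful models for both graphs with the same observed law. This proves the Markov equivalence claimed in Sec. 2.4.

## 4 Discussion and future work

The **strength** of these results is that they exclude complete methods of every kind, whether based on constraints, scores or likelihoods. The obstruction is present for a fixed window, fixed alphabets and known conditional independences. It is therefore separate from the low power of independence tests that motivated LPCMCI, and it does not affect that algorithm's soundness.

Their main **limitation** is that they concern the worst case. The hard tables contain zeros, the alphabets are large, and some latent series have infinitely many states. We prove nothing about generic tables or parametric models. We also rely on the requirement that the noise generates the process.

**In conclusion**, a complete method for time series must either restrict the model class or aim at less than all identifiable causes, as constraint-based methods do. **Future work** could determine which restrictions suffice. Strictly positive tables and latent series without memory are natural first cases.

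## Broader impact

This work is theoretical. It cautions against reading a circle in an estimated PAG as proof that the data cannot settle the relation in question.

# Supplementary material

## S1 Graphical terminology and two general lemmas

A walk is *open given $S$* if all its colliders lie in $S$ and none of its other inner nodes do. The *family* of a node consists of the node and its parents. The *moral graph* of an ancestrally closed set $K$ joins any two nodes that lie in the family of a node of $K$.

For disjoint finite sets $I,J,S$, the following are equivalent:

- $I$ and $J$ are d-connected given $S$.
- Some walk from $I$ to $J$ is open given $S$.
- Some path from $I$ to $J$ avoids $S$ in the moral graph of $an(I\cup J\cup S)$.

These standard equivalences extend to infinite graphs because each statement has a finite witness. Two nodes are d-connected given $\emptyset$ exactly if they have a common ancestor. Adding each noise as a parent of its variable changes no d-separation among the original nodes.

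**Lemma S1 (Markov property).** In every model, d-separation of finite sets of variables and noises implies their conditional independence.

For a related result see Hochsprung et al. (2024).

**Proof.** Let $S$ d-separate $I$ and $J$, and put $K=an(I\cup J\cup S)$. Then $K\setminus S$ splits into $K_1\supseteq I$ and $K_2\supseteq J$ such that no family in $K$ meets both. Let $s$ be the earliest time in $I\cup J\cup S$.

A node of $K_1$ before time $s$ has all its ancestors in $K_1$, and likewise for $K_2$. The parts of $K_1$ and $K_2$ before time $s$ are therefore functions of disjoint sets of noises. Treat each part as one root variable. The result is a finite SCM with independent noises in which $S$ still d-separates $I$ and $J$. The Markov property for finite graphs (Lauritzen et al., 1990) gives the claim. $\square$

**Lemma S2 (Faithful models with four states).** Every graph as in Sec. 2.1 has a fully faithful model with four states per variable and rational transition probabilities.

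**Proof.** Use the states $+,-,\mathrm{eq},0$. The noise of a node is an instruction of one of three kinds:

- Take one of the four constant values.
- Copy a specified parent.
- Compare two specified parents, giving $\mathrm{eq}$ if both are $+$ or both are $-$, and $0$ otherwise.

Give every available instruction positive rational probability. The four constants are equally likely and have total probability at least $3/4$. A node then consults at most $1/2$ parents on average, so the expected number of chains of $n$ consultations starting from it is at most $2^{-n}$. Almost surely its value is determined by finitely many instructions of its ancestors. This defines a model.

Let $u,v$ be d-connected given $S$. Let $s(u)$ be $\pm1$ if $u$ has value $\pm$, and zero otherwise. Let $\chi$ be the indicator that all nodes of $S$ equal $\mathrm{eq}$. Exchanging $+$ and $-$ everywhere preserves the law and $\chi$, so $\mathbb E[s(u)\chi]=0$. It is thus enough to prove

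$$\mathbb E[s(u)s(v)\chi]>0.$$

Condition on all instructions, except for the choice between the constants $+$ and $-$. These choices remain independent fair signs. Now $\chi$ is either zero or the indicator of finitely many equalities among the signs, and $s(u)s(v)$ is either zero or a product of two signs. The conditional expectation is therefore nonnegative. It remains to make it positive on an event of positive probability.

As in Meek (1995), we use a single connecting path. Take a d-connecting path from $u$ to $v$ with the fewest colliders, and from each collider a shortest directed path to $S$. These directed paths are disjoint from each other and meet the connecting path only at their starting points. Otherwise, rerouting along them would reduce the number of colliders.

In the union of these paths, let nodes without an incoming edge take a random sign, let nodes with one incoming edge copy, and let the colliders compare. Let all other nodes of $S$ take the constant $\mathrm{eq}$. This event has positive probability. On it, $\chi=1$ exactly when all signs on the connecting path agree, and then $s(u)s(v)=1$. $\square$

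## S2 Proofs

**Proof of Proposition 1.** Every finite DAG with latent variables has the same observed distributions, d-separations and ancestral relations as one of finitely many canonical DAGs (Evans, 2016). In each canonical DAG the latent variables may be restricted to a computable finite number of states (Rosset et al., 2018; Fraser, 2020). Its faithful distributions hence form a semialgebraic set with a computable description. The distributions without identifiability are a finite union of such sets.

By Tarski's quantifier elimination, membership depends only on the signs of finitely many computable polynomials. This gives decidability. For a consistent estimator, evaluate the polynomials at the empirical distribution of $n$ samples and treat absolute values below $n^{-1/3}$ as zero. $\square$

**Proof of Lemma 1.** By (G2) and (G3) we have $A_0\notin an(Y_0)$.

The assumed dependence already holds for finitely many of the noises in $\omega_A$. By Lemma S1 there is a walk, open given $\{A_0,Y_0\}$, from $C_1$ to the noise $\eta_z$ of some $z\in an(A_0)\setminus an(Y_0)$. Append a directed path $\eta_z\to z\to\dots\to A_0$, which cannot contain $Y_0$. We obtain a walk $\pi$ from $C_1$ that is open given $\{A_0,Y_0\}$ and ends with an arrowhead at $A_0$.

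Take any walk from $B_1$ to $A_0$ that is open given $Y_0$ and visits $A_0$ only at its end. If it ended with an arrowhead, joining it to $\pi$ would d-connect $B_1$ and $C_1$ given $\{A_0,Y_0\}$, contrary to (G4). So every such walk has a tail at $A_0$. Together with $A_0\notin an(Y_0)$, this is the back-door criterion.

By (G4) such a walk exists. Follow it from $A_0$ as long as its edges point forward. This stretch ends at $B_1$ or at a collider. A collider would equal $Y_0$, which is not a descendant of $A_0$. Hence $A_0\in an(B_1)$. $\square$

**Proof of Lemma 2.** We use further unknowns $g$, $d_{k,m}$ and $y_{k,m}$ for $k,m\ge0$, where each $y_{k,m}$ is a pair of binary unknowns. The constraints are:

- (i) $g$, $o_i$ and $d_{k,m}$ do not change from time $t-1$ to time $t$.
- (ii) If $g_t=1$, then $a_t=c_t$.
- (iii) If $g_t=0$, then $y_{k,0,t}\ne y_{k,0,t-1}$.
- (iv) If $d_{k,m,t}=0$, then $y_{k,m,t}=y_{k,m+1,t-1}$.
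- (v) For each $i$ and each $(\sigma_0,\dots,\sigma_n)\notin\mathcal T_i$, the bits $o_{i,t},d_{0,\sigma_0,t},\dots,d_{n,\sigma_n,t}$ are not all one.

In any solution, the bits in (i) are measurable with respect to the tail of $\zeta$ at $-\infty$, up to null sets. They are therefore deterministic constants.

**1.)** Put $g=1$ and set all $d$ and $y$ to zero.

**2.)** Let $(\sigma_k)_{k\ge0}$ be an infinite path of $\mathcal T_O$. Take i.i.d. uniform $\xi_t\in\mathbb Z_3$, independent of the coins. Define $\theta_t=\xi_t$ if $\xi_t\ne\theta_{t-1}$, and $\theta_t=\xi_t+1$ otherwise. Whenever $\xi_t=\xi_{t-1}+2$, this rule gives $\theta_t=\xi_t$ regardless of the earlier past. So $\theta_t$ is a time-invariant function of $(\xi_s)_{s\le t}$, and $\theta_t\ne\theta_{t-1}$.

Encode $\mathbb Z_3$ by pairs of bits. Put $g=0$, and let $d_{k,m}=1$ exactly if $m=\sigma_k$. Put $y_{k,m,t}=\theta_{t+m-\sigma_k}$ for $m\le\sigma_k$, and $y_{k,m,t}=0$ otherwise. All constraints hold, with no condition on $a$ and $c$.

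**3.)** Suppose $g=0$, and fix $k$. If all $d_{k,m}$ were zero, then (iv) would give $y_{k,0,0}=y_{k,m,-m}$ for every $m$. By the zero–one law $y_{k,0,0}$ would be deterministic. By stationarity it would equal $y_{k,0,-1}$, contrary to (iii).

So for every $k$ there is $\sigma_k$ with $d_{k,\sigma_k}=1$. By (v) the sequence $(\sigma_k)$ is an infinite path of $\mathcal T_O$, a contradiction. Hence $g=1$, and (ii) applies. $\square$

**Proof of Lemma 3.** We transform the system in two steps. In each step, every new solution restricts to an old one, and every old solution extends to a new one with the same $\zeta$. The statements of Lemma 2 are thus preserved.

First add unknowns for delayed copies of bits and for the gates of a Boolean circuit for each constraint. This gives a computably enumerable list of constraints of the form (2), in which every $\varphi$ has a zero. Index the unknowns by words, with $\mathtt a,\mathtt c,\mathtt o^i$ as required.

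Next take a deterministic Turing machine that halts exactly on the constraints in this list. Its tapes extend to the left. It receives $w_1,w_2,w_3$ right-aligned on three tracks and keeps the type in its state throughout. At each step it appends the executed instruction to an initially empty history tape. Each configuration then has at most one predecessor, and initial configurations have none. Write configurations as words over new letters, with the tapes in parallel. A finite automaton can recognize initial configurations, halting configurations, and pairs of consecutive configurations.

For each configuration $u$ introduce three unknowns $x_{u,1},x_{u,2},x_{u,3}$, indexed by the word $u$ written in three disjoint copies of its alphabet. Replace the list by these constraints:

- $x_{u,j,t}=x_{w_j,t-\tau_j}$ if $u$ is the initial configuration for the input (2).
- $x_{u,j,t}=x_{v,j,t}$ if $v$ is the successor of $u$.
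- $\varphi(x_{u,1,t},x_{u,2,t},x_{u,3,t})=0$ if $u$ is halting and its type contains $\varphi$.

This system is regular, and it implies every listed constraint.

Conversely, take a solution of the listed constraints. Runs from distinct initial configurations are disjoint, and no step enters or leaves such a run. Give every configuration on a run the three bits of its input. Give every other configuration a fixed zero of its $\varphi$. Set unused unknowns to zero. All new constraints hold. $\square$

**Proof of Lemma 4.** Condition on the whole processes $X$ and $Y$, which determine $R$ and are independent of the cells. Since $A_t$ and $C_{t+1}$ are functions of $(Y_t,F_t)$, it suffices to consider the answers $E_t,F_t$.

Say that an answer *needs* the shares it shows. If it is a single cell $p_k$ or $q_k$, it needs the shares in $m_k$. Every answer other than an opening then needs at most three shares.

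Given all shares, the law of the answers depends only on the needed ones. To see this, note that the vectors $p$ of different constraints and times are independent, and that those of time $t$ enter only $E_t$ and $F_t$. If $F_t$ does not show the whole vector $q$ of a constraint, the cells shown from that constraint are functions of $p$ and of needed shares. If it does, exchange the roles of $p$ and $q$. This is allowed because $\sum m_k=0$, so that $q$ is also uniform subject to having sum zero.

The shares of $x_{w,t}$ can be needed only by $E_t,F_t,E_{t+1},F_{t+1}$. Unless $x_{w,t}$ is opened, at most 12 of its 13 shares are needed. All such shares are independent fair bits, independent of the solution.

The shares of an opened bit are uniform subject to their sum, and at most one bit is opened at each time. In both kinds of solution the opened bits $a_t$ or $c_t$ are therefore independent and fair, while the opened bits $o_{i,t}$ are given by $O$. So the law depends only on $O$.

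Given $X$ and $Y$, the law in a finite window involves only finitely many of the bits $o_i$. Continuity follows by dominated convergence.

More precisely, this conditional law is a rational function table determined by finitely many facts about the questions in the window and the preceding step. These are the selectors, which questions name something, which current words coincide, and which words equal $\mathtt o^i$ with $i\in O$. For finite $O$, a finite automaton computable from $O$ keeps track of these facts and of the recent values of $X,Y,R$. We may take it to forget its earlier state after a fixed number of consecutive steps with $\#$ on all tracks. Its state is then a finite Markov chain with rational transitions and a unique stationary distribution. Linear algebra yields the table. $\square$

**Proof of Lemma 5.** Define a graph $\mathcal G_0$ by replacing the series $U,U',A$ with $U^A,U^B,U^C,W,A^\circ$. The first three have no parents. We set

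$$
\begin{aligned}
pa(W_t)&=\{U^A_t\}, & pa(A^\circ_t)&=\{Y_t,U^A_t,W_t\},\\
pa(B_{t+1})&=\{Y_t,W_t,U^B_t\}, & pa(C_{t+1})&=\{Y_t,A^\circ_t,U^C_t\},\\
pa(H_t)&=\{H_{t-1},U^A_t,U^B_t,U^C_t\},
\end{aligned}
$$

and keep all other parent sets. Take the model of Lemma S2 on $\mathcal G_0$. It is a finite Markov chain with positive rational transitions, so its tables are rational.

Group its variables into tuples by putting $A=(A^\circ,W)$ and

$$U=(U^A,U^C),\ \ U'=U^B\quad\text{for }\mathcal G^{\to},\qquad\quad U=U^C,\ \ U'=(U^A,U^B,W)\quad\text{for }\mathcal G^{\leftrightarrow}.$$

Comparing parent sets shows that this gives models with these two graphs. They have the same observed law.

It remains to prove full faithfulness. Let $u,v$ be d-connected given $S$ in one of the two graphs, and let $S_0$ be the set of components of nodes in $S$. If $u$ and $v$ share a component, they are $A_t$ and $U'_t$ in $\mathcal G^{\leftrightarrow}$. They are then dependent given $S$ because $A^\circ_t$ and $U^A_t$ are adjacent in $\mathcal G_0$.

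Otherwise let $K=an(\{u,v\}\cup S)$, and let $K_0$ be the set of ancestors in $\mathcal G_0$ of the components of $u,v,S$. Take a shortest path from $u$ to $v$ that avoids $S$ in the moral graph of $K$. We lift it to a walk that avoids $S_0$ in the moral graph of $K_0$ and joins a component of $u$ to a component of $v$. Lemma S2 then gives the dependence.

*Lifting edges.* Each edge lies in the family of some non-root $z\in K$. Put $z_0=A^\circ_t$ if $z=A_t$, and $z_0=z$ otherwise. The family of $z_0$ contains a component of every member of the family of $z$. In $\mathcal G^{\leftrightarrow}$ these components can be chosen outside the series $W$. The chosen components of nodes outside $S$ therefore lie outside $S_0$.

So the edge lifts whenever $z_0\in K_0$. The only exception arises in $\mathcal G^{\to}$ when $z=A_t$ lies in $K$ solely as a parent of $B_{t+1}$. Then $A_t\notin S$, and the moral path $Y_t - W_t - U^A_t$ provides the lift.

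*Joining the lifts.* Two consecutive edges may use different components of an inner node. This can happen at $A_t$ or $U_t$ in $\mathcal G^{\to}$, and at $U'_t$ in $\mathcal G^{\leftrightarrow}$. The two components of $A_t$ are adjacent. The components used for $U_t$ or $U'_t$ are adjacent in the moral graph if $H_t\in K$.

Suppose $H_t\notin K$. In $\mathcal G^{\to}$, the moral neighbours of $U_t$ lie in $\{Y_t,A_t,C_{t+1}\}$ and are pairwise adjacent. So $U_t$ is not an inner node of a shortest path. In $\mathcal G^{\leftrightarrow}$, a shortest path can pass through $U'_t$ only as $A_t - U'_t - B_{t+1}$. Then neither $A_t$ nor $U'_t$ is in $S$, so $W_t\notin S_0$, and we use $A^\circ_t - W_t - B_{t+1}$. $\square$

**Proof of Lemma 6.** Combine the first and second layers for $\mathcal G^{\to}$. Because the layers are independent, a conditional independence in the combined model implies the same one in its second layer. The combined model is hence fully faithful. So (G1)–(G4) appear as dependences and independences in $P_O$. By faithfulness and Lemma S1, they hold in the graph of the given model.

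*Step 1: Questions and reports are as intended.* By (G1), there is a collider-free path between $X_{-2}$ and $X_0$, and it contains $X_{-1}$. Time order gives $X_{-1}\in an(X_0)$. Hence $X_s\in an(X_t)$ for all $s\le t$.

Suppose a walk from $X_0$ to some $X_s$ with $s<-2$ were open given $X_{-1}$. Prolonging it along a directed path from $X_s$ to $X_{-2}$ would contradict (G1). By Lemma S1, $X$ is thus a Markov chain, so the table determines its law. The same holds for $Y$, and the two are independent by (G2).

In particular, every cell and every test is named with positive probability, and steps with $\#$ on all six tracks occur arbitrarily far in the past. The update rule of $R$ has probability one in the table, so the reports of $R$ are correct. The table then implies that almost surely:

- $F_0$ passes the test named by $Y$.
- If a cell of this test has time $s\in\{-1,0\}$ and is named by $X$ at time $s$, then the corresponding entry of $F_0$ equals the bit shown by $E_s$.

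*Step 2: Every cell has a value that does not depend on the questions.* Fix a cell $z$ of time $s$. Let $\xi$ be the noises of $an(X_s)$, and let $\omega$ be all other noises. The event $I_z$ that $X$ names $z$ depends only on $\xi$. Define $\mathrm{val}(z)$ as the indicator that

$$\Pr(E_s\text{ shows }1\mid I_z,\omega)>1/2 .$$

This is a function of the noises of $an(E_s)$, and the definition commutes with time shifts.

Consider a test of time $0$ that contains $z$, and the event $J$ that $Y$ names it. By (G2), both $J$ and $F_0$ depend only on $\omega$. On $I_z\cap J$, the entry of $F_0$ for $z$ equals the bit shown by $E_s$. Since $\xi$ and $\omega$ are independent, Fubini's theorem shows that this entry equals $\mathrm{val}(z)$ almost surely on $J$.

The values therefore pass the test almost surely on $J$. They are functions of the noises of $an(\{E_{-1},E_0\})$, which by (G2) are independent of $J$. As $\Pr(J)>0$, they pass the test almost surely. By stationarity and countability they pass all tests at all times. The sums of their shares form a solution.

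*Step 3: Openings.* According to the table, $A_0$ shows the sum of the entries of $F_0$ when $Y_0$ selects $\mathtt a$. By Step 2 this sum is $a_0$. The claim for $C_1$ follows in the same way.

Let $O'$ be the parameter of the solution. The probability that $Y$ names the opening of $o_{i,0}$ is $\kappa\lambda^i$, where $\kappa>0$ is a constant and $\lambda=1/(|\Sigma|+1)\le1/3$. Consider the event that $Y_0$ selects $\mathtt o$, that $R_0$ reports a test, and that the entries of $F_0$ have sum one. The table fixes its probability, so

$$\sum_{i\in O'}\lambda^i=\sum_{i\in O}\lambda^i .$$

Since $\lambda<1/2$, this implies $O'=O$. $\square$

**Proof of Theorem 3.** Part 1 follows from Lemmas 4 and 5.

For parts 2 and 3, build the first layer from the solutions in parts 1 and 2 of Lemma 2, respectively, and add the matching second layer. By Lemmas 4 and 5 both models have observed law $\mathbf P_O$. They are fully faithful because their second layers are.

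For part 4, take a faithful model with table $P_O$ and the solution from Lemma 6. By Lemma 2 we have $a_0=c_0$. Let $\upsilon$ be the noises of $an(Y_0)$. Then $A_0$ is a function of $(\upsilon,\omega_A)$, while by (G2) the bit $a_0$ is a function of noises other than $\upsilon$.

The event that $Y_0$ selects $\mathtt a$ depends only on $\upsilon$ and has positive probability. On it, $A_0$ shows $a_0$. By Fubini's theorem we can fix a value of $\upsilon$ for which this equality holds for almost all values of the other noises. Hence $a_0$ is almost surely a function of $\omega_A$.

When $Y_0$ selects $\mathtt c$, the variable $C_1$ shows $c_0=a_0$ and thus a function of $\omega_A$. According to the table, the bit it shows in this case is fair given $(A_0,Y_0)$. So $C_1$ and $\omega_A$ are dependent given $(A_0,Y_0)$, and Lemma 1 applies. $\square$

**Proof of Theorem 1.** **Hardness:** The map $i\mapsto P_{\{i\}}$ is computable. By Theorem 3, $A_0$ is an identifiable cause of $B_1$ for $P_{\{i\}}$ exactly if $\mathcal T_i$ is well-founded.

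**Membership:** We show that the existence of a faithful model with a given table and without a given ancestral relation is $\Sigma^1_1$. We may assume that all variables take values in $\{0,1\}^{\mathbb N}$ and that every noise is a sequence of fair bits.

A candidate model is then specified by its graph, which has a finite description, and by the events that the $n$-th bit of $V^j_0$ is one. Code each such event by a sequence of events that each depend on finitely many noise bits of $an(V^j_0)$, where the $k$-th and the next differ with probability at most $2^{-k}$. The probability of any finite Boolean combination of time shifts of coded events and noise bits is computable from the code. The following conditions are therefore arithmetical in the code:

- The table is the given one, and the ancestral relation fails.
- Each bit of $V^j_0$ can be approximated in probability by functions of finitely many bits of its parents and its noise. This is equivalent to the existence of $f_j$ in (1).
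- Every conditional independence among finitely many observed variables is a d-separation. Each such independence is a finite set of polynomial equations in probabilities.

One existential quantifier over codes completes the definition. $\square$

**Proof of Theorem 2.** Let $\mathcal W=\{O:\mathcal T_O\text{ is well-founded}\}$. For each nonempty finite sequence $\sigma$, choose an index $i(\sigma)$ of the tree of all sequences that do not have $\sigma$ as a prefix. The map $\mathcal T\mapsto O=\{i(\sigma):\sigma\notin\mathcal T\}$ is continuous and satisfies $\mathcal T_O=\mathcal T$. Since the well-founded trees are not Borel, neither is $\mathcal W$.

By Theorem 3, $\mathcal W$ is the preimage, under the continuous map $O\mapsto P_O$, of the set of tables for which $A_0$ is an identifiable cause of $B_1$. This set is therefore not Borel.

Finally, take any estimator, and let $\psi_n(O)$ be the probability that it answers "identifiable" on $n$ consecutive observations from $\mathbf P_O$. There are finitely many possible samples of length $n$, so $\psi_n$ is continuous by part 1 of Theorem 3. Hence $\{O:\psi_n(O)\to1\}$ is Borel. For a consistent estimator this set would equal $\mathcal W$, a contradiction. $\square$
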